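# Sharp Error Bounds for Deep Generative Quantile Bayes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the generative quantile sampler of Kim, Zhai and Ročková recovers a posterior. Its training objective replaces a convex conjugate by a maximum over the $N$ reference points of a batch. Consistency as $N\to\infty$ was known, without a rate and under structural assumptions. We prove that for every posterior on a bounded subset of $\mathbb R^d$, $d\ge2$, a convex potential with excess risk $\eta$ has 2-Wasserstein error at most of order
$$N^{-1/(d+1)}+\{\eta\log(e/\eta)\}^{1/4}.$$
Both terms are sharp, including the logarithm. The constant is at most linear in $d$ and does not depend on the likelihood, the observed data or the number of observations. We also give finite-sample bounds for the vector quantile, the credible sets and the excess risk after any number of batches. The earlier consistency theorem follows under weaker assumptions.

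## 1 Introduction

This paper quantifies the error of posterior sampling by vector quantile learning. Kim, Zhai and Ročková (2025), henceforth KZR, train a potential $\hat\psi(u,x)$ on simulated parameters and data. They then sample from the posterior at $x$ by applying $\nabla_u\hat\psi(\cdot,x)$ to spherically uniform noise. Their main result (Theorem 3) states that the estimated quantile converges locally uniformly, and the generated posterior converges in 2-Wasserstein distance, as the batch size $N$ grows.

That theorem gives no rate. It assumes that the true quantile is a homeomorphism, that it is affine in a summary statistic, and that the loss is quadratically curved. Its proof also treats the maximum over the batch as an exact supremum. The algorithm, however, draws many fresh batches of one fixed size, which is 128 in the Gaussian experiment of KZR. The error due to the finite maximum remains however long the network is trained. We find the exact worst-case order of this error, jointly with the effect of imperfect training.

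Earlier theory falls into three groups.

* Consistency of transport quantiles is studied by Chernozhukov et al. (2017), del Barrio et al. (2022) and Zhai et al. (2025).
* Sampling rates for the dual problem with an exact conjugate are given by Hütter and Rigollet (2021) and Divol et al. (2025) under regularity of the potentials. Park et al. (2026) obtain minimax rates for conditional distributions and, under curvature bounds, for conditional Brenier maps. They use local estimators and an integrated loss.
* Stability bounds without regularity, such as those of Li and Nochetto (2021) and Delalande and Mérigot (2023), concern the exact transport objective.

None of these treats the batch objective, and a comparison with the exact objective loses too much. The two objectives differ by order $N^{-2/d}$ even for a quadratic potential, and the Wasserstein error can be the fourth root of the exact excess risk. That route gives at best $N^{-1/(2d)}$, whereas the true order is $N^{-1/(d+1)}$.

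We make three contributions.

1. We bound both errors in the theorem of KZR, and the error of the credible sets, for every $N$ and every $x$. The Wasserstein bound requires only that the parameter space be bounded.
2. We bound the excess risk after $T\ge1$ batches. The case $T=1$ yields the theorem of KZR without the affinity and curvature assumptions. The homeomorphism assumption is dropped for the posterior and weakened to continuity for the quantile.
3. We prove a matching lower bound for the Wasserstein error. We also show that accurate quantiles can require a batch size exponential in $d$.

Section 2 fixes notation and Section 3 describes the estimator. Section 4 contains the upper bounds, Section 5 the lower bounds, and Section 6 a discussion. All proofs are in the Appendix.

## 2 Multivariate Quantile Learning

Throughout, $d\ge2$ and $N\ge2$. The letters $C,c$ denote positive absolute constants, and $C_d,c_d$ may depend on $d$. Let $S^d(r)$ be the closed centered ball of radius $r$, and put $\mathcal U=S^d(1)$. The source distribution $F_U$ has a uniform radius on $[0,1]$ and an independent uniform direction. Its density is $\|u\|^{1-d}/(d|\mathcal U|)$, where $|\cdot|$ denotes volume.

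The parameter $\theta$ lies in a convex body $\Theta\subset\mathbb R^d$ contained in a ball of radius $R$. This is no restriction on a bounded parameter space, because the prior need not charge all of $\Theta$. The data $X\in\mathcal X$ are arbitrary, and we write $\pi_x=\pi(\cdot\mid X=x)$.

Let $\mathcal C$ be the set of continuous convex functions on $\mathcal U$ whose gradients lie in $\Theta$ almost everywhere. By Brenier (1991), there is a potential $\psi_0(\cdot,x)\in\mathcal C$, unique up to a constant, whose gradient $Q_x$ pushes $F_U$ to $\pi_x$. This gradient is the conditional vector quantile of Carlier et al. (2016). The oracle credible set of level $\tau$ is $C_\tau(x)=Q_x(S^d(\tau))$. At points of nondifferentiability, any subgradient may be chosen.

## 3 Generative Bayesian Computation

### 3.1 The Batch Objective

Call a measurable $\psi(u,x)$ *admissible* if $\psi(\cdot,x)\in\mathcal C$ for every $x$. The theory of KZR also treats the fitted potential as convex with subgradients in $\Theta$. An example is $\sum_k f_k(x)b_k(u)$, with $b_k\in\mathcal C$ and a summary network $f$ taking values in the simplex.

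A batch consists of $N$ independent simulations $(\theta_i,X_i)$ and, independently, $N$ draws $U_j$ from $F_U$. Its loss is
$$\mathcal L(\psi)=\frac1N\sum_{i=1}^N\Big[\frac1N\sum_{j=1}^N\psi(U_j,X_i)+\max_{j\le N}\{U_j^\top\theta_i-\psi(U_j,X_i)\}\Big].\tag{3.1}$$
If $\psi=\varphi+b^\top f$ and $f$ is centered over the batch, then $N\mathcal L$ is exactly the objective $\mathcal L_1$ that KZR take from Sun et al. (2022). Adding a function of $x$ to $\psi$ does not change (3.1), so we normalize admissible potentials by $\psi(0,x)=0$.

The estimator $\hat\psi$ minimizes the average of (3.1) over $T$ independent batches, within a class $\Psi$ of admissible potentials. It defines the quantile $\hat Q_x=\nabla_u\hat\psi(\cdot,x)$, the generated posterior $\hat\pi_x=\hat Q_x\#F_U$, and the credible set $\hat C_\tau(x)=\hat Q_x(S^d(\tau))$.

### 3.2 Excess Risk

For $\psi\in\mathcal C$ and $\theta\sim\nu$ independent of the $U_j$, define
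$$L_N(\psi;\nu)=\int\psi\,dF_U+\mathbb E\max_{j\le N}\{U_j^\top\theta-\psi(U_j)\}.$$
As $N$ grows, $L_N$ increases to the exact dual objective $L_\infty(\psi;\nu)=\int\psi\,dF_U+\int\psi^*d\nu$, where $\psi^*(\theta)=\max_{u\in\mathcal U}\{u^\top\theta-\psi(u)\}$.

The expectation of (3.1) is $\mathbb E L_N(\psi(\cdot,X);\pi_X)$. Training therefore aims to reduce the *excess risk*
$$\eta_\psi(x)=\frac1R\Big\{L_N(\psi(\cdot,x);\pi_x)-\min_{\psi'\in\mathcal C}L_N(\psi';\pi_x)\Big\}.$$
A perfectly trained potential has excess risk zero.

## 4 Theoretical Studies

Fix a posterior $\nu$ and drop it from the notation. For $\psi\in\mathcal C$, let $J$ be the smallest index maximizing $U_j^\top\theta-\psi(U_j)$. We call $U_J$ the *winner*. Our plan is to show that $\nabla\psi(U_J)$ is nearly a draw from the generated posterior, and that it lies close to $\theta$.

To cover imperfect training, we use for $0<\lambda\le1$ the norm
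$$\|k\|_{(\lambda)}=\sup_{F_U(A)\le\lambda}\int_A|k|\,dF_U\ \le\ \min\{\|k\|_{L^1(F_U)},\ \lambda\|k\|_\infty\}.$$
Call $\psi\in\mathcal C$ *$\lambda$-stationary* if
$$L_N(\psi')\ge L_N(\psi)-\|\psi'-\psi\|_{(\lambda)}\quad\text{for all }\psi'\in\mathcal C.\tag{4.1}$$
Every minimizer is $\lambda$-stationary, and we will see that every near-minimizer is close to a $\lambda$-stationary potential.

**Lemma 1.** *Let $\psi$ be $\lambda$-stationary.*

1. *For every continuous $\chi:\Theta\to[-1,1]$, we have $|\mathbb E\chi(\nabla\psi(U_J))-\int\chi(\nabla\psi)\,dF_U|\le\lambda$.*
2. *For every $u\in\mathcal U$,*
$$w(u):=N\,\mathbb P\Big(u^\top\theta-\psi(u)>\max_{2\le j\le N}\{U_j^\top\theta-\psi(U_j)\}\Big)\le4d.$$
*Moreover, the law of $U_J$ is at most $5d\,F_U$.*

**Lemma 2.** *If $\psi$ is $\lambda$-stationary, then*
$$\mathbb E\|\theta-\nabla\psi(U_J)\|^2\le Cd^2R^2N^{-2/(d+1)},\qquad L_\infty(\psi)-L_N(\psi)\le CdRN^{-2/d}.$$

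These lemmas lead to the main theorem. Write $\omega_x(u,h)=\sup_{\|v-u\|\le h}\|Q_x(v)-Q_x(u)\|$.

**Theorem 3.** *Let $\hat\psi$ be any admissible potential, and let $x$ be any point with $\eta_{\hat\psi}(x)\le\eta\le1$.*

1. *Whenever $h>0$ and $\|u\|+2h<1$,*
$$\|\hat Q_x(u)-Q_x(u)\|\le C_d\Big\{\omega_x(u,2h)+R\,\frac{N^{-2/d}+\eta}{h^{d+1}}\Big\}.\tag{4.2}$$
2. *The generated posterior satisfies*
$$W_2(\hat\pi_x,\pi_x)\le CR\Big\{d\,N^{-1/(d+1)}+\sqrt d\,\big(\eta\log(e/\eta)\big)^{1/4}\Big\},\tag{4.3}$$
*where the last term is zero if $\eta=0$.*

The posterior may have atoms, disconnected support or a singular distribution. Theorem 7 shows that (4.3) has the exact worst-case order in $N$ and $\eta$.

**Corollary 4.** *In the setting of Theorem 3, let $0<\tau<\tau'<1$, and suppose $Q_x$ is $\gamma$-Hölder on $S^d(\tau')$ with constant $KR$. Then the Hausdorff distance satisfies*
$$d_H(\hat C_\tau(x),C_\tau(x))\le C'R\,(N^{-2/d}+\eta)^{\gamma/(d+1+\gamma)},$$
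*where $C'$ depends only on $d$, $K$ and $\tau'-\tau$.*

We next control the excess risk of the trained network. Let $H(r)$ be the logarithm of the size of a smallest $Rr$-net of $\Psi$ in the supremum norm.

**Theorem 5.** *Suppose $\hat\psi$ minimizes the loss averaged over $T\ge1$ batches, up to an error $Rr$. For every $s>0$, with probability at least $1-2e^{-s}$,*
$$\mathbb E_X\eta_{\hat\psi}(X)\le\inf_{\psi\in\Psi}\mathbb E_X\eta_\psi(X)+9r+CN^{-1/d}\sqrt{\frac{H(r)+s}{T}}.$$

To pass from an average over $x$ to a supremum, we use one condition.

**Condition 1.** *The space $\mathcal X$ is a compact metric space and is the support of $X$. The map $x\mapsto\pi_x$ is weakly continuous.*

Continuity of the posterior follows from the hypotheses of KZR. Their proof also uses compactness and full support.

**Corollary 6.** *Assume Condition 1.*

1. *Let $\Psi_N$ be admissible classes whose union is equicontinuous, with $\inf_{\psi\in\Psi_N}\|\psi-\psi_0\|_\infty\to0$. Let $T=T_N\ge1$ be arbitrary, and let the optimization error tend to zero. Then, almost surely as $N\to\infty$,*
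$$\sup_{x\in\mathcal X}W_2(\hat\pi_x,\pi_x)\to0.$$
*If each $Q_x$ is continuous on the open ball, then also $\sup_x\sup_{\|u\|\le\tau}\|\hat Q_x(u)-Q_x(u)\|\to0$ for every $\tau<1$.*
2. *For every fixed $N$, there is a class of potentials $\sum_{k\le q}f_k(x)b_k(u)$ whose empirical minimizer satisfies, almost surely,*
$$\limsup_{T\to\infty}\ \sup_{x\in\mathcal X}W_2(\hat\pi_x,\pi_x)\le CdRN^{-1/(d+1)}.$$

With $T=1$, the first part gives the conclusions of Theorem 3 of KZR. Its equicontinuity and approximation hypotheses correspond to their Conditions 2 and 3.

Theorem 3 also bears on support shrinkage, because the number of observations $n$ does not appear in (4.3). If the true posterior contracts at rate $\epsilon_n$ in $W_2$, then so does the perfectly trained generator once $N\gtrsim\epsilon_n^{-(d+1)}$.

## 5 Worst-Case Studies

In this section, $\Theta$ is the centered ball of radius $R$.

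### 5.1 Sharpness of the Wasserstein Bound

**Theorem 7.** *The following hold for all $d,N\ge2$.*

1. *There is a posterior $\nu$ with a smooth, positive, rotation-invariant density on $\Theta$ such that every minimizer $\psi$ of $L_N(\cdot;\nu)$ over $\mathcal C$ satisfies*
$$W_2(\nabla\psi\#F_U,\nu)\ge cRd^{-1/2}N^{-1/(d+1)}.$$
2. *For every $\eta\in[0,1]$, there are a posterior $\nu$ and a potential $\psi\in\mathcal C$ with excess risk at most $\eta$ such that*
$$W_2(\nabla\psi\#F_U,\nu)\ge c_dR\big\{N^{-1/(d+1)}+(\eta\log(e/\eta))^{1/4}\big\}.$$

In the first example, the generator loses a distant component of the posterior with mass of order $N^{-2/(d+1)}$. The true quantile there is a radial homeomorphism, and the affinity assumption holds if the data are independent of $\theta$. These two assumptions therefore cannot improve the uniform rate.

### 5.2 Growing Dimension

**Proposition 8.** *Let $\nu$ be uniform on the sphere of radius $R$, with quantile $Q(u)=Ru/\|u\|$. Every $\psi\in\mathcal C$ with excess risk at most $\eta$ satisfies*
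$$\frac1R\int\|\nabla\psi-Q\|\,dF_U\ge\frac18(2N)^{-2/(d-1)}-\frac1N-\eta.$$

Thus if $N\to\infty$ and $\log N=O(d)$, even a perfectly trained quantile map is inconsistent.

## 6 Concluding Remarks

We have found the worst-case Wasserstein error of generative quantile Bayes as a function of the batch size and the excess risk. More batches reduce the excess risk but leave the first term of (4.3) unchanged. Our lower bounds concern the batch objective. They do not apply to methods that solve the inner maximization accurately, such as that of Kondratyev et al. (2025).

We do not claim that (4.2) or the bound for $T=1$ is optimal. The constant in front of $N^{-1/(d+1)}$ is located only between $cd^{-1/2}$ and $Cd$, and a fixed smooth posterior may admit a faster rate. Like KZR, we analyze minimizers of the loss and do not prove that a stochastic optimizer finds them.

# Appendix

## A Additional Literature Review

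Several ideas in the proofs are classical. The passage to a stationary potential follows Ekeland (1974). The perturbation of the conjugate in Lemma 1 is that of Gangbo (1994). The exponent $2/(d+1)$ is familiar from random polytopes (Bárány and Larman, 1988), and Arya et al. (2012) count caps through the volumes of polar bodies. The lower bound on the duality gap in Section B.5 is Fitzpatrick's inequality from monotone operator theory.

## B Proof of Theorems

After two preliminary sections, we prove the results in the order in which they were stated.

Translating $\theta$ by $a$ and adding $a^\top u$ to the potential leaves $L_N$ unchanged. It changes $\mathcal L$ by a term that does not depend on the potential. Both objectives are homogeneous under a common rescaling. We therefore assume $R=1$ and $\Theta\subset\mathcal U$.

The class $\mathcal C$ is convex, closed under maxima and uniform limits, and compact modulo constants. Each member satisfies
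$$\psi(u)=\max_{y\in\Theta}\{u^\top y-\psi^*(y)\},\tag{B.1}$$
and this formula extends it to a convex 1-Lipschitz function on $\mathbb R^d$. We write
$$g_\theta(u)=\psi(u)-\theta^\top u,\qquad Y=\nabla\psi(U_J),\qquad A_r=\{r/2<\|u\|\le r\},$$
where $r$ ranges over $1,\frac12,\frac14,\dots$. The winner minimizes $g_\theta$ over the batch, and $g_\theta$ is 2-Lipschitz.

### B.1 Useful Results in the Literature

**(F1)** Let $E\subset\mathbb R^{d+1}$ be closed and convex and contain no line. Every point of $E$ is a convex combination of at most $d+2$ extreme points, plus a vector in the recession cone. Every extreme point is a limit of exposed points (Rockafellar, 1970, Theorems 17.1, 18.5 and 18.6).

**(F2)** Every convex body $S\subset\mathbb R^d$ satisfies $|S|\,|(S-S)^\circ|\ge c^d|\mathcal U|^2$, where $^\circ$ denotes the polar body. This combines Bourgain and Milman (1987) with the bound $|S-S|\le4^d|S|$ of Rogers and Shephard (1957).

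**(F3)** If $k$ is convex, its subgradients at the center of a ball of radius $h$ have norm at most $C_d/h$ times the Lebesgue average of $|k|$ over that ball (Evans and Gariepy, 2015, Section 6.3).

**(F4)** Suppose convex functions $k_m$ converge pointwise to $k$ on an open convex set, $u_m\to u$, and $k$ is differentiable at $u$. Then all subgradients of $k_m$ at $u_m$ converge to $\nabla k(u)$ (Rockafellar, 1970, Theorem 24.5).

### B.2 Integration by Parts on a Shell

**Lemma 9.** *For each $\psi\in\mathcal C$ and each shell $A_r$, there is a measure $\kappa$ on $\overline{A_r}$, of mass at most $6d$, such that for all Lipschitz $\phi$ and all $\|\theta\|\le1$,*
$$\Big|\int_{A_r}\nabla\phi^\top(\nabla\psi-\theta)\,dF_U\Big|\le\int|\phi|\,d\kappa.$$

*Proof.* Let $\rho$ be the density of $F_U$. Let $\beta$ be the sum of the measure $\|\nabla\rho\|\,du$ on $A_r$ and the surface measure $\rho\,dS$ on $\partial A_r$. Its mass is $(d-1)\log2+2\le2d$.

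For smooth $\psi$, the divergence theorem gives the inequality with $\kappa=\rho\,\Delta\psi\,du+2\beta$. Here $\Delta\psi\ge0$, and the divergence theorem also gives $\int_{A_r}\rho\,\Delta\psi\le2d$. For general $\psi$, mollify the extension (B.1) and take a weak subsequential limit of the measures. $\square$

### B.3 Proof of Lemma 1

Level sets of a convex function above its minimum are Lebesgue null. Hence, almost surely, a tie for the winner occurs only within $Z_\theta=\arg\min_{\mathcal U}g_\theta$. In that case all tied points satisfy $\nabla\psi(U_j)=\theta$.

*First assertion.* Put $\psi_\epsilon(u)=\max_{y\in\Theta}\{u^\top y-\psi^*(y)+\epsilon\chi(y)\}$. Then $\psi_\epsilon\in\mathcal C$ and $\|\psi_\epsilon-\psi\|_\infty\le\epsilon$. At an interior point of differentiability, the maximizer in (B.1) is unique, so $(\psi_\epsilon-\psi)/\epsilon\to\chi(\nabla\psi)$ as $\epsilon\downarrow0$. Bounded convergence and (4.1) give
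$$\int\chi(\nabla\psi)\,dF_U-\mathbb E\chi(Y)\ge-\lambda.$$
Applying this to $-\chi$ as well proves the assertion.

*Second assertion.* Let $\ell$ be affine with slope in $\Theta$, and put $k_\delta=(\ell+\delta-\psi)_+$. For $0\le\epsilon\le1$, the function $\psi+\epsilon k_\delta$ belongs to $\mathcal C$. Differentiating (4.1) at $\epsilon=0$ gives
$$\mathbb E\min_{j\in I}k_\delta(U_j)\le2\int k_\delta\,dF_U,\tag{B.2}$$
where $I$ is the set of indices minimizing $g_\theta(U_j)$. Keeping only the event $|I|=1$, we obtain $\int k_\delta w\,dF_U\le2\int k_\delta\,dF_U$. By Fatou's lemma, $w$ is lower semicontinuous.

Define
$$V=\{(z,\zeta):\zeta\ge\max_{y\in\Theta}y^\top z\},\qquad E=\{(u,\psi(u)):u\in\mathcal U\}+V.$$
The set $E$ is closed and convex, with recession cone $V$. It contains no line because $\Theta$ has nonempty interior. Its extreme points lie on the graph of $\psi$ over $\mathcal U$.

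Since $E$ projects onto all of $\mathbb R^d$, each supporting hyperplane is the graph of an affine function. Since $V$ is the recession cone, the slope of that function lies in $\Theta$. If $\ell$ exposes $(a,\psi(a))$, then the support of $k_\delta$ shrinks to $a$ as $\delta\downarrow0$, while $\int k_\delta\,dF_U>0$. Lower semicontinuity gives $w(a)\le2$. By (F1) and lower semicontinuity, the same bound holds at every extreme point.

For any $u\in\mathcal U$, use (F1) to write
$$(u,\psi(u))=\sum_{i\le d+2}\alpha_i(a_i,\psi(a_i))+(z,\zeta),$$
with extreme points $(a_i,\psi(a_i))$ and $(z,\zeta)\in V$. Then $g_\theta(u)\ge\min_i g_\theta(a_i)$ for every $\theta\in\Theta$. So whenever $u$ strictly beats $U_2,\dots,U_N$, some $a_i$ does too. Consequently,
$$w(u)\le\sum_iw(a_i)\le2(d+2)\le4d.$$

It remains to account for ties. The sets $Z_y$, $y\in\Theta$, with $a_y:=F_U(Z_y)>0$ are disjoint up to null sets, so there are countably many. Apply (B.2) to the supporting affine function of slope $y$, divide by $\delta$, and let $\delta\downarrow0$. This gives
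$$\nu(\{y\})\{1-(1-a_y)^N\}\le2a_y.$$
Given that $\theta=y$ and the batch meets $Z_y$, the winner has law $F_U(\cdot\mid Z_y)$. Ties therefore add at most 2 to the density of $U_J$ with respect to $F_U$. Finally, $4d+2\le5d$. $\square$

### B.4 Proof of Lemma 2

For $M\ge N$, let $\Gamma_M\le4$ be the difference between the two smallest of $g_\theta(U_1),\dots,g_\theta(U_M)$. Write $\Gamma=\Gamma_N$. We show that small spacings contribute little error and that large spacings are rare.

*Step 1: small spacings.* Fix $\theta$ and $t>0$, and write $g=g_\theta$. Define
$$F(z)=N\,F_U(g>z)^{N-1},\qquad G(z)=\int_z^{z+t}F\ \le\ tF(z).$$
The function $G\circ g$ is Lipschitz, with gradient $\{F(g+t)-F(g)\}\nabla g$ almost everywhere. Ties contribute no error. Hence Lemma 9 yields
$$\mathbb E\big[\|\theta-Y\|^2;\,U_J\in A_r,\ \Gamma\le t\ \big|\ \theta\big]=\int_{A_r}\|\nabla g\|^2\{F(g)-F(g+t)\}\,dF_U\le t\int F(g)\,d\kappa.$$
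The measure $\kappa$ does not depend on $\theta$. The average of $F(g(u))$ over $\theta$ is $w(u)$, which is at most $4d$ at every point. Thus
$$\mathbb E\big[\|\theta-Y\|^2;\,U_J\in A_r,\ \Gamma\le t\big]\le24d^2t.\tag{B.3}$$

*Step 2: points deep inside small sublevel sets.* Let
$$D(p,t)=\big\{u\in\mathcal U:\ F_U(g_\theta\le g_\theta(u)+t)\le p\ \text{ for some }\theta\in\Theta\big\}.$$
We claim that
$$F_U(D(p,t)\cap A_r)\le p^2r^{d-1}(C/t)^d\quad\text{for }t\le4r,\tag{B.4}$$
$$F_U(D(p,t))\le p^2(C/t)^d\quad\text{for }t\le4.\tag{B.5}$$

Let $m_r$ be the uniform distribution on $S^d(r)$. Then $F_U\ge(r/d)m_r$, and $F_U\le2^{d-1}(r/d)m_r$ on $A_r$. Take $u\in D(p,t)\cap A_r$ with a corresponding $\theta$, and set
$$S=\{v\in S^d(r):g_\theta(v)\le g_\theta(u)+t\},\qquad P=\tfrac t2(S-S)^\circ.$$
We have $m_r(S)\le q:=dp/r$. By (F2), $|P|\ge(ct/r)^d|\mathcal U|/q$. The set $S$ contains the image of $S^d(r)$ under the homothety with center $u$ and ratio $t/(4r)$. This image is a ball of radius $t/4$, so $P\subset\mathcal U$.

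Let $z\in P$ and $v\in S^d(r)\setminus S$. The segment from $u$ to $v$ contains a point $v'\in S$ with $g_\theta(v')=g_\theta(u)+t$. Then
$$g_{\theta+z}(v')-g_{\theta+z}(u)=t-z^\top(v'-u)\ge t/2,$$
and convexity gives $g_{\theta+z}(v)>g_{\theta+z}(u)$. Therefore
$$m_r(g_y\le g_y(u))\le q\quad\text{for all }y\in\theta+P\subset S^d(2).$$

For each fixed $y$, the points $u$ satisfying this last inequality have $m_r$-measure at most $q$. Integrating over $y\in S^d(2)$ and using Fubini's theorem, we get
$$m_r(D(p,t)\cap A_r)\,\frac{(ct/r)^d|\mathcal U|}{q}\le2^d|\mathcal U|\,q.$$
This proves (B.4).

For (B.5), sum (B.4) over the shells with $r\ge t/4$. The remaining points lie in $S^d(t/4)$. If one of them belongs to $D(p,t)$, then the corresponding sublevel set contains all of $S^d(t/4)$, so $t/4\le p$. In that case the mass $t/4$ of this ball is at most $p^2(4/t)^d$.

*Step 3: large spacings.* Given $\theta$, let $\xi$ be the quantile function of $g_\theta(U)$. Write $g_\theta(U_j)=\xi(V_j)$ with independent uniform $V_j$, randomizing at an atom if necessary. Let $\Pi_M$ be the second smallest of $V_1,\dots,V_M$. It has the $\mathrm{Beta}(2,M-1)$ law and is independent of $\theta$. In particular, $\mathbb E(M\Pi_M)^k\le(k+1)!$.

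The set $E_{\theta,p}=\{g_\theta<\xi(p)-t\}$ is contained in $D(p,t)$ and has some mass $a\le p$. Given $\Pi_M=p$, the smallest $V_j$ is uniform on $(0,p)$. Hence
$$\mathbb P(\Gamma_M>t\mid\theta,\Pi_M=p)=a/p.$$
On the other hand, $E_{\theta,p}$ is a sublevel set. For fixed $p$, the winner of a batch of size $N$ therefore satisfies
$$\mathbb P(U_J\in D(p,t)\mid\theta)\ge1-(1-a)^N\ge\frac{Na}{1+Np}.$$
Combine these two displays, average over $\theta$, and use Lemma 1 and (B.5). Absorbing the factor $5d$ into $C^d$, we obtain
$$\mathbb P(\Gamma_M>t\mid\Pi_M=p)\le\frac{p(1+Np)}N\,(C/t)^d.\tag{B.6}$$
This holds for all $t>0$, since the left side vanishes for $t\ge4$.

Now fix $K\ge1$ and $t\le4r$. On the event $\{\Gamma>t,\ N\Pi_N\le K\}$, the winner belongs to $D(K/N,t)$, so Lemma 1 and (B.4) apply. On the event $\{N\Pi_N>K\}$, use (B.6) and bound the indicator of the event by $(N\Pi_N/K)^2$. Together these give
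$$\mathbb P(\Gamma>t,\ U_J\in A_r)\le(K^2r^{d-1}+K^{-2})\,N^{-2}(C/t)^d.\tag{B.7}$$

*Step 4: the first bound.* Fix $t\le1$. On each shell with $r\ge t$, apply (B.3) and (B.7) with threshold $tr^{1/8}$ and $K=r^{-d/8}$. Since $\|\theta-Y\|\le2$ and $5d/8-1\ge d/8$,
$$\mathbb E\big[\|\theta-Y\|^2;\,U_J\in A_r\big]\le24d^2t\,r^{1/8}+r^{d/8}N^{-2}(C/t)^d.$$
The remaining ball has $F_U$-mass at most $t$, so it contributes at most $20dt$ by Lemma 1. Summing the geometric series gives
$$\mathbb E\|\theta-Y\|^2\le Cd^2t+N^{-2}(C_0/t)^d$$
for an absolute constant $C_0$. Take $t=C_0N^{-2/(d+1)}$. If this exceeds 1, the claimed bound follows from $\|\theta-Y\|\le2$.

*Step 5: the second bound.* Integrating (B.6) gives $\mathbb P(\Gamma_M>t)\le(C/t)^d/(NM)$. As $d\ge2$, it follows that $\mathbb E\Gamma_M\le C(NM)^{-1/d}$. By exchangeability, $L_M(\psi)-L_{M-1}(\psi)=\mathbb E\Gamma_M/M$. Therefore
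$$L_\infty(\psi)-L_N(\psi)\le CN^{-1/d}\sum_{M>N}M^{-1-1/d}\le CdN^{-2/d}.\qquad\square$$

### B.5 Proof of Theorem 3 and Corollary 4

Suppress $x$. For $\lambda\in(0,1]$, let $\psi$ minimize $L_N(\cdot)+\|\cdot-\hat\psi\|_{(\lambda)}$ over $\mathcal C$. A minimizer exists by the Arzelà–Ascoli theorem. It is $\lambda$-stationary by the triangle inequality. Comparing it with $\hat\psi$ gives
$$L_N(\psi)\le L_N(\hat\psi),\qquad\|\psi-\hat\psi\|_{(\lambda)}\le\eta.\tag{B.8}$$

*Proof of (4.2).* Take $\lambda=1$. By Lemma 2, (B.8) and $L_N(\psi_0)\le L_\infty(\psi_0)$,
$$\int\{\psi(v)+\psi^*(Q(v))-v^\top Q(v)\}\,dF_U(v)=L_\infty(\psi)-L_\infty(\psi_0)\le CdN^{-2/d}+\eta.$$
The integrand is nonnegative. For $y\in\partial\psi(u')$, it is also at least $(y-Q(v))^\top(v-u')$. If $\|u'-u\|\le h$ and $\|v-u'\|\le h$, it is therefore at least
$$\big\{(y-Q(u))^\top(v-u')\big\}_+-h\,\omega(u,2h).$$
Integrate over $\|v-u'\|\le h$ with respect to Lebesgue measure, which is at most $C_dF_U$. This yields
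$$\|y-Q(u)\|\le s:=C_d\{\omega(u,2h)+(N^{-2/d}+\eta)h^{-d-1}\}.$$

Thus, on the ball of radius $h$ around $u$, the function $\psi$ is within $sh$ of the affine function $\ell(v)=\psi(u)+Q(u)^\top(v-u)$. By (B.8), the average of $|\hat\psi-\ell|$ over this ball is at most $sh+C_d\eta h^{-d}$. Applying (F3) to $\hat\psi-\ell$ proves (4.2).

*Proof of (4.3).* It suffices to treat $\eta>0$. Take $\lambda=\{\eta\log(e/\eta)\}^{1/2}\in[\eta,1]$. By Lemma 1, $Y$ can be coupled with $\nabla\psi(U)$ so that they differ with probability at most $\lambda/2$. Lemma 2 then gives
$$W_2(\nabla\psi\#F_U,\pi)\le\sqrt{2\lambda}+CdN^{-1/(d+1)}.\tag{B.9}$$

Let $k=\psi-\hat\psi$ and $s=\eta/\lambda$. Since $F_U$ has no atoms, (B.8) implies $F_U(|k|>s)\le\lambda$. Let $\phi$ be $k$ clipped to $[-s,s]$. Lemma 9, applied to both potentials with $\theta=0$, gives
$$\int_{A_r\cap\{|k|\le s\}}\|\nabla k\|^2dF_U=\int_{A_r}\nabla\phi^\top(\nabla\psi-\nabla\hat\psi)\,dF_U\le12ds.$$
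There are at most $1+\log_2(1/\lambda)$ shells with $r\ge\lambda$, and the remaining ball has mass at most $\lambda$. Since $\|\nabla k\|\le2$,
$$W_2^2(\hat\pi,\nabla\psi\#F_U)\le\int\|\nabla k\|^2dF_U\le8\lambda+12d\,\frac\eta\lambda\{1+\log_2(1/\lambda)\}\le Cd\lambda.$$
Together with (B.9), this proves (4.3).

*Proof of Corollary 4.* The Hausdorff distance is at most $\sup_{\|u\|\le\tau}\|\hat Q(u)-Q(u)\|$. Apply (4.2) with $h=\frac14(\tau'-\tau)(N^{-2/d}+\eta)^{1/(d+1+\gamma)}$. $\square$

### B.6 Proof of Theorem 5

Fix $\psi\in\Psi$, and let $u_i$ maximize $u^\top\theta_i-\psi(u,X_i)$ over $\mathcal U$. Then
$$\mathcal L(\psi)=\frac1{N^2}\sum_{i,j}\psi(U_j,X_i)+\frac1N\sum_i\psi^*(\theta_i,X_i)-\frac1N\sum_i\Delta_i,\qquad0\le\Delta_i\le2\min_j\|U_j-u_i\|.$$
The second term is a mean of $N$ independent bounded variables. The first is an average of such means, one for each cyclic shift of the indices. After centering, both have sub-Gaussian norm at most $CN^{-1/2}$.

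A ball of radius $z\le2$ centered in $\mathcal U$ has $F_U$-mass at least $(z/2)^d/d\ge(z/4)^d$. Hence
$$\mathbb P\big(\min_j\|U_j-u_i\|>z\big)\le\exp\{-N(z/4)^d\}.$$
As $d\ge2$, each $\Delta_i$ has sub-Gaussian norm at most $CN^{-1/d}$. By the triangle inequality, so does $\mathcal L(\psi)-\mathbb E\mathcal L(\psi)$.

Averaging over the batches gains a factor $T^{-1/2}$. The loss is 2-Lipschitz in the supremum norm. A union bound over the net therefore bounds the deviation, uniformly over $\Psi$, by
$$4r+CN^{-1/d}\sqrt{(H(r)+s)/T}$$
with probability at least $1-2e^{-s}$. The risk of $\hat\psi$ exceeds the infimum over $\Psi$ by at most twice this amount plus $r$. $\square$

### B.7 Proof of Corollary 6

The function $L_N$ is 2-Lipschitz in the potential and 1-Lipschitz in $\nu$ for $W_1$. Hence
$$|\eta_\psi(x)-\eta_\psi(x')|\le2\|\psi(\cdot,x)-\psi(\cdot,x')\|_\infty+2W_1(\pi_x,\pi_{x'}).\tag{B.10}$$

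*First assertion.* The bound on $\Delta_i$ in Section B.6 shows that $0\le L_\infty-L_N\le CN^{-1/d}$ on $\mathcal C$. Since $\psi_0$ minimizes $L_\infty$, we have $\eta_{\psi_0}\le CN^{-1/d}$. The infimum in Theorem 5 therefore tends to zero.

For fixed $r$, the entropy $H(r)$ is bounded in $N$ by the Arzelà–Ascoli theorem. Take $s=2\log N$, apply the Borel–Cantelli lemma, and let $r\downarrow0$. This gives $\mathbb E_X\eta_{\hat\psi}(X)\to0$ almost surely.

By (B.10), the nonnegative functions $\eta_{\hat\psi}$ are equicontinuous. By Condition 1, balls of any fixed radius in $\mathcal X$ have probability bounded away from zero. Hence $\sup_x\eta_{\hat\psi}(x)\to0$, and (4.3) gives the Wasserstein conclusion.

The potential $\psi_0$ is jointly continuous, being a uniform limit of continuous functions. If each $Q_x$ is continuous, then (F4) makes $Q_x(u)$ jointly continuous on $\mathcal X\times\operatorname{int}\mathcal U$. It is thus uniformly continuous on compact subsets. In (4.2), let $N\to\infty$ and then $h\downarrow0$.

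*Second assertion.* Fix $\epsilon>0$. Partition $\mathcal X$ into finitely many cells of positive probability, on each of which $\pi_x$ varies by at most $\epsilon$ in $W_1$. The Voronoi cells of a fine net have these properties. Let $f_k$ be their indicators, and let each $b_k$ range over a finite $\epsilon$-net of $\{b\in\mathcal C:b(0)=0\}$.

This class is finite. By the strong law of large numbers, $\hat\psi$ eventually minimizes the expected loss over the class, and hence does so on each cell. On a given cell, some element of the net has excess risk at most $2\epsilon$ at one point, and so at most $4\epsilon$ throughout by (B.10). The cell average of $\eta_{\hat\psi}$ is therefore at most $4\epsilon$, and its supremum is at most $6\epsilon$. Choose $\epsilon$ small enough in terms of $N$ and apply (4.3). $\square$

### B.8 Proof of Theorem 7

Let $Z$ be the first coordinate of a uniform point on the unit sphere. We use the standard cap bound
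$$\mathbb P(Z>z)\le\tfrac12(1-z^2)^{(d-1)/2},\qquad0\le z\le1.\tag{B.11}$$

*First assertion.* Let $\theta$ be uniform on the sphere. The batch point maximizing $\theta^\top U_j$ has $F_U$-density
$$w_0(u)=N\,\mathbb E\{1-m(\|u\|Z)\}^{N-1},\qquad m(z)=F_U(v_1>z).$$
We first bound this density. Put $S(y)=\mathbb P(1-Z<y)$. The density of $1-Z$ is proportional to $\{y(2-y)\}^{(d-3)/2}$. A change of variables gives $S((1-1/d)y)\ge cS(y)$ for $y\le1$. Restricting the radius of $v$ to $[1-y/d,1]$ and then using (B.11), we obtain
$$m(1-y)\ge\frac yd\,S((1-1/d)y)\ge\frac cd\,S(y)^{(d+1)/(d-1)}.$$
The event $Z\le0$ contributes at most $N2^{1-N}\le1$ to $w_0$. For $Z>0$ we have $m(\|u\|Z)\ge m(Z)$. Since $S(1-Z)$ is uniform,
$$\|w_0\|_\infty\le1+N\int_0^\infty\exp\Big\{-\frac{c(N-1)}d\,s^{(d+1)/(d-1)}\Big\}ds\le CdN^{2/(d+1)}.$$

Set $\epsilon=1/(4\|w_0\|_\infty)\le1/4$. Let $\nu$ put mass $1-\epsilon$ at the origin and spread mass $\epsilon$ uniformly on the sphere. The probability measure $\mu=(1-\epsilon w_0)F_U/(1-\epsilon)$ has $F_U$-density between $3/4$ and $4/3$.

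Take $\psi\in\mathcal C$ with minimum zero. For $\theta$ on the sphere, bound the maximum in $L_N$ from below by its value at the point maximizing $\theta^\top U_j$. This gives
$$\frac{L_N(\psi)-L_N(0)}{1-\epsilon}\ge\int\psi\,d\mu-\mathbb E\min_j\psi(U_j)=\int_0^\infty\{\mu(\psi>z)-F_U(\psi>z)^N\}\,dz.$$
If $a=F_U(\psi>z)$ lies in $(0,1)$, then
$$\mu(\psi>z)\ge\max\{3a/4,\ 1-4(1-a)/3\}>a^2\ge a^N.$$
If $a\in\{0,1\}$, the integrand is zero. The only minimizers are therefore the constants. They generate a point mass at the origin, at distance $\sqrt\epsilon\ge cd^{-1/2}N^{-1/(d+1)}$ from $\nu$.

Finally, approximate $\nu$ weakly by distributions with smooth, positive, rotation-invariant densities on the ball. By compactness and the joint continuity of $L_N$, all their normalized minimizers converge uniformly to zero. By (F4) and bounded convergence, the gradients converge to zero in $L^2(F_U)$. Hence, for a close enough approximation, every minimizer has Wasserstein error at least $\sqrt\epsilon/2$.

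*Second assertion.* If $\eta<2^{2-N}$, then $(\eta\log(e/\eta))^{1/4}\le CN^{-1/(d+1)}$, and the first example suffices. Otherwise, let $\nu$ be uniform on $\{e_1,-e_1\}$, and define
$$\psi_a(u)=\max(|u_1|,a),\qquad p_a=F_U(|u_1|<a)=\int_0^1\mathbb P(|Z|<a/r)\,dr.$$
For $0<a\le1$, we have $c_d\,a\log(e/a)\le p_a\le C_d\,a\log(e/a)$. The maximum in $L_N(\psi_a)$ is nonpositive, so
$$L_N(\psi_a)\le\int|u_1|\,dF_U+ap_a.$$

To bound the minimum of $L_N$ from below, select the first $U_j$ with $\theta^\top U_j>0$, or select $U_1$ if there is none. By symmetry, the selected point has law $F_U$. The two terms involving the potential then cancel, and
$$\min_{\mathcal C}L_N\ge(1-2^{1-N})\int|u_1|\,dF_U.$$

Choose $a$ with $ap_a=\eta/2$. Then $\psi_a$ has excess risk at most $\eta$. Its generator puts mass $p_a$ at the origin, so $W_2^2\ge p_a$. Since $a\le C_d\sqrt\eta$,
$$p_a^2=\frac\eta2\cdot\frac{p_a}a\ge c_d\,\eta\log(e/\eta).$$
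Taking the worse of the two examples completes the proof. $\square$

### B.9 Proof of Proposition 8

Normalize $\psi(0)=0$. Integration along rays gives $\int\psi\,dF_U=\int(1-\|u\|)\,Q^\top\nabla\psi\,dF_U$. Hence
$$\int\|\nabla\psi-Q\|\,dF_U\ge\frac12-\int\psi\,dF_U.\tag{B.12}$$
The batch point of smallest norm is independent of $\theta$ and has expected norm $1/(N+1)$. Selecting it shows that $L_N(\psi)\ge\int\psi\,dF_U-1/N$.

Define $z\in(0,1)$ by $1-z^2=(2N)^{-2/(d-1)}$. By (B.11),
$$L_N(z\|\cdot\|)\le\frac z2+N(1-z)\,\mathbb P(Z>z)\le\frac z2+\frac{1-z}4.$$
Since $L_N(\psi)\le L_N(z\|\cdot\|)+\eta$, the right side of (B.12) is at least $(1-z)/4-1/N-\eta$. The result follows from $1-z\ge(1-z^2)/2$. $\square$
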